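# Randomized Feasibility Methods on Unbounded Sets: A Sharp Stability Threshold and the Cost of Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimization in which constraints are enforced by $N_k$ randomly sampled Polyak steps per iteration and the step size adapts to the distance travelled. Known guarantees need a bounded ambient set or a bounded sublevel set, and they never favor a random $N_k$ over a fixed one. We determine what happens without these boundedness assumptions, for Lipschitz data. (i) If the $N_k$ are i.i.d. with unbounded support, for instance Poisson with an arbitrarily small mean, the untamed Distance over Weighted Subgradients method converges almost surely at the rate $O(\sqrt{\ln T/T})$ whenever the solution set is bounded. With bounded $N_k$, it can diverge surely. (ii) If the feasible set is bounded, it suffices that $(1-q)^{\bar N}<16/27$, where $\bar N$ is the largest possible sample size and $1-q$ is the mean-square contraction factor of one Polyak step. The constant $16/27$ is sharp. (iii) In expectation, no method attains $O(1/\sqrt T)$ for all $T$ with both near-linear dependence on the unknown distance to a solution and polynomial dependence on the unknown $1/q$. We find the optimal trade-off and attain it with one constraint sample per iteration.

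## 1. Introduction

The problem of interest is
$$
\min f(x)\quad\text{subject to } x\in Z:=X\cap Y,\qquad X:=\bigcap_{i=1}^m\{x\in\mathbb R^n\mid g_i(x)\le 0\}.\tag{P}
$$
Here $f$ and the $g_i$ are convex, projection on $Y$ is cheap, and the constraints are too numerous to process together.

Chakraborty & Nedić (2026) solve (P) by following each subgradient step with $N_k$ Polyak steps on sampled constraints. Their Distance over Weighted Subgradients (DoWS) step size grows with the distance travelled, and they allow $N_k$ to be random. The step size creates a feedback loop: a missed constraint lets the iterate travel further, which lengthens the next step. Their analysis cuts this loop by assuming that $Y$ is bounded (Theorem 5.3) or, for a logarithmically tamed step size, that $\{x\in Y\mid f(x)\le f^*\}$ is bounded (Theorem 5.5). Neither holds for a nonzero linear objective on $Y=\mathbb R^n$.

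We ask: *which sample sizes make the feasibility steps stabilize the method on their own, and does randomizing $N_k$ ever help?* The existing bounds suggest that it does not. They depend on $N_k$ through $\mathbb E[(1-q)^{N_k/2}]$, which by Jensen's inequality is at least $(1-q)^{\mathbb E[N_k]/2}$.

**Related Works:** Random Polyak steps go back to Polyak (2001). They were combined with objective steps by Nedić (2011) and Nedić & Necoara (2019); see also Singh & Necoara (2024). These works prescribe the step sizes, so there is no feedback. The resulting $O(1/\sqrt T)$ bounds for convex objectives are quadratic in the initial distance to a solution.

Distance-adaptive step sizes are due to Ivgi et al. (2023), and the weighted version underlying DoWS is due to Khaled et al. (2023). Both works use exact projections and tame the step size on unbounded domains.

Limits on adaptivity with stochastic gradients were proved by Carmon & Hinder (2024) and Khaled & Jin (2024). Our lower bound uses the rare-sample idea of the former. The closest precedent for our trade-off is Cutkosky & Boahen (2017), who found the same exponent $1/(2\gamma-1)$ in online learning with growing gradients. We use their radial regularizers. In our setting the objective may be fully known, and the obstruction comes from constraint sampling.

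**Contributions:** We characterize the i.i.d. sample sizes for which untamed DoWS converges almost surely on all Lipschitz problems with a bounded solution set. For bounded feasible sets we find a sharp threshold (Theorems 4.1 and 4.2). Both criteria involve the largest possible sample size rather than the mean, so a random $N_k$ can succeed where a fixed one with the same mean diverges. We then prove an in-expectation lower bound for all methods, and match it with a method that needs no bounded set and no problem parameters (Theorems 5.1 and 5.2). Unlike the tamed result of Chakraborty & Nedić (2026), our results assume that subgradients are bounded on $Y$.

**Flow of the paper:** Section 2 lists the assumptions and Section 3 recalls the feasibility update. Section 4 treats almost sure stability, Section 5 treats guarantees in expectation, and Section 6 concludes. All proofs are in the appendices.

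**Notation:** The norm is Euclidean, $\Pi_Y$ is the projection on $Y$, and $a^+=\max\{a,0\}$. We write $\delta(x)=\operatorname{dist}(x,Z)$ and abbreviate "almost surely" by a.s.

## 2. Assumptions and Error Bounds

**Assumption 2.1.** The functions $f,g_1,\dots,g_m$ are convex on $\mathbb R^n$, and $Y$ is closed and convex. Problem (P) has a solution $x^*$, with value $f^*$. At points of $Y$, all subgradients of $f$ and of the $g_i$ have norms at most $M_f$ and $M_g$, respectively.

**Assumption 2.2.** There is $c>0$ such that $\delta^2(x)\le c\,\mathbb E[(g_\omega^+(x))^2]$ for all $x\in Y$, where $\omega$ is uniform on $\{1,\dots,m\}$.

This is the error bound used by Chakraborty & Nedić (2026). By Hoffman (1952), every solvable linear program satisfies both assumptions. The next assumption is used only in Section 4.

**Assumption 2.3.** The solution set of (P) is bounded.

## 3. Randomized Feasibility Update

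Fix $\beta\in(0,2)$ and put $q=\beta(2-\beta)/(cM_g^2)$. Enlarging $c$ if necessary, we take $q\le1$.

> **Algorithm 1 (Randomized Feasibility).** Input: $v\in Y$ and an integer $N\ge0$.
>
> 1. Set $z=v$.
> 2. Repeat $N$ times: draw $\omega$ uniformly and, if $g_\omega(z)>0$, take $\xi\in\partial g_\omega(z)$ and replace $z$ by $\Pi_Y[z-\beta g_\omega(z)\xi/\|\xi\|^2]$.
> 3. Output $z$.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, the output $x$ for the input $(v,N)$ satisfies:*

*(a) $\|x-y\|\le\|v-y\|$ for all $y\in Z$;*

*(b) $\mathbb E[\delta^2(x)]\le(1-q)^N\delta^2(v)$;*

*(c) if $N\ge1$, then $\|x-x^*\|^2\le\|v-x^*\|^2-\frac q2\delta^2(v)$ with probability at least $q/2$.*

Parts (a) and (b) are standard. Appendix A gives the short proof.

## 4. Stability of DoWS with Randomized Feasibility

The following method is Algorithm 3 of Chakraborty & Nedić (2026).

> **Algorithm 2 (DoWS).** Input: $v_1\in Y$, $\bar r_0=r>0$, $p_0=0$. Set $x_1=\text{Algorithm 1}(v_1,N_1)$. For $k\ge1$:
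>
> 1. Take $s_k\in\partial f(x_k)$.
> 2. Set $\bar r_k=\max\{\bar r_{k-1},\|x_k-x_1\|\}$ and $p_k=p_{k-1}+\bar r_k^2\|s_k\|^2$.
> 3. Set $v_{k+1}=\Pi_Y[x_k-\alpha_ks_k]$, where $\alpha_k=\bar r_k^2/\sqrt{p_k}$.
> 4. Set $x_{k+1}=\text{Algorithm 1}(v_{k+1},N_{k+1})$.

We assume $s_1\ne0$, so that the step size is defined. The $N_k$ are independent of each other and of the sampled indices. Define
$$
\bar x_T=\frac{\sum_{k=1}^T\bar r_k^2x_k}{\sum_{k=1}^T\bar r_k^2},\qquad
\bar N=\sup\Big\{N\in\{0,1,\dots\}\;\Big|\;\liminf_{k\to\infty}\mathbb P[N_k\ge N]>0\Big\}.
$$
For i.i.d. sample sizes, $\bar N$ is the supremum of the support. A deterministic schedule $N_k\to\infty$ has $\bar N=\infty$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and suppose that either*

*(a) $\bar N=\infty$, or*

*(b) $Z$ is bounded, $1\le\bar N<\infty$, and $(1-q)^{\bar N}<16/27$.*

*Then the iterates of Algorithm 2 are a.s. bounded, and a.s.*
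$$
|f(\bar x_T)-f^*|+\delta(\bar x_T)=O\big(\sqrt{\ln T/T}\big).
$$

The implied constant is random. The next result shows that the conditions cannot be relaxed.

**Theorem 4.2.** *Let $\beta=1$, $q\in(0,1)$, $r>0$, and suppose that $N_k\le N$ for all $k$.*

*(a) There is a problem in $\mathbb R^3$ with this $q$, one affine constraint, and a unique solution, on which Algorithm 2 diverges geometrically from a suitable starting point.*

*(b) If the $N_k$ are even and $(1-q)^N\ge16/27$, the same occurs, for a suitable choice of subgradients, with $Y=\mathbb R^2$, $f$ linear, and $Z$ a triangle.*

*Both problems satisfy Assumptions 2.1–2.3, and $f(\bar x_T)\to-\infty$ on every sample path.*

The proofs are in Appendix B. Thus, for $\beta=1$, a given $q<1$, and i.i.d. sample sizes, DoWS converges on all problems if and only if the support is unbounded. For even-valued sample sizes, it converges on all problems with bounded $Z$ if and only if $(1-q)^{\bar N}<16/27$. For small $q$, the threshold is $\bar N\approx0.523/q$.

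To see where the constant comes from, imagine iterates escaping along a ray with steps of length $\sigma\bar r_k$. Their distance grows by the factor $(1-q)^{N/2}(1+\sigma)$, while $\sqrt{p_k}$ grows by $(1-\sigma^2)^{-1/2}$. A steady escape needs these factors to agree:
$$
(1-q)^{-N}=(1+\sigma)^3(1-\sigma)\le 27/16 .
$$
The proof of Theorem 4.1 must also exclude every other way of escaping, including those in which the subgradients vanish at infinity.

## 5. Parameter-free Guarantees in Expectation

Theorem 4.1 does not extend to expectations. With Poisson sample sizes, the expected error of DoWS can grow exponentially (Appendix B.6). We now show that every method pays for not knowing $q$.

In this section $q=1/(cM_g^2)$ and the starting point is $0\in Y$. Let $\mathcal P(q,d)$ consist of the problems satisfying Assumptions 2.1 and 2.2 with $M_f=M_g=1$, $c=1/q$, and $\|x^*\|\le d$.

### 5.1 A Lower Bound for All Methods

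A *method with budget $T$* knows $f$, $Y$, and $m$. It inspects constraints at random or adaptively chosen indices, and each inspection reveals the whole function. It makes at most $T$ inspections in expectation and returns $\hat x_T$. We consider guarantees of the form
$$
\mathbb E|f(\hat x_T)-f^*|\le\frac{A(d)B(q)}{\sqrt T}\quad\text{on }\mathcal P(q,d),\quad\text{for all }T\ge1,\ d\ge1,\ q\in(0,1],\tag{1}
$$
where $A(d)\ge d$ and $B(q)\ge1$ are finite.

**Theorem 5.1.** *Suppose that (1) holds, and let $K=8B(1)$. Then for all $q\le1/4$ and $R\ge4$,*
$$
A(1)B(q)\ge\frac{A(R)}2\exp\Big(-32K^2q\,\frac{A(R)^2}{R^2}\Big).
$$

### 5.2 Mirror Descent with Sampled Cuts

Let $\psi:[0,\infty)\to[0,\infty)$ be concave, continuously differentiable, and unbounded, with $\psi(0)=0$ and $\psi'>0$. Define
$$
\Psi(t)=\int_0^t\psi(s)\,ds,\qquad h(x)=\Psi(\|x\|),\qquad \Gamma(v)=\sup_{t\ge0}\Big\{\frac{v}{\psi'(3t)}-\Psi(t)\Big\}.
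$$
The next method combines mirror descent with a growing regularizer (Fang et al., 2020; Jacobsen & Cutkosky, 2022) with a Bregman projection on one sampled cut.

> **Algorithm 3.** Set $x_1=0$. For $k\ge1$:
>
> 1. Draw $\omega_k$ uniformly, and take $s_k\in\partial f(x_k)$ and $\xi_k\in\partial g^+_{\omega_k}(x_k)$.
> 2. Set $Q_k=\{x\mid g^+_{\omega_k}(x_k)+\langle\xi_k,x-x_k\rangle\le0\}$.
> 3. Let $x_{k+1}$ minimize $\langle s_k-\sqrt k\,\nabla h(x_k),x\rangle+\sqrt{k+1}\,h(x)$ over $Y\cap Q_k$.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\|x^*\|\le d$. For every $T\ge1$, the average $\hat x_T=\frac1T\sum_{k=1}^Tx_k$ of Algorithm 3 satisfies*
$$
\mathbb E\Big[\max\big\{|f(\hat x_T)-f^*|,\;M_f\delta(\hat x_T)\big\}\Big]\le\frac{2\Psi(d)+\Gamma(30M_f^2/q)}{\sqrt T}.
$$

**Corollary 5.3.** *The best possible order of $B(q)$ in (1), as $q\to0$, is as follows. Algorithm 3 attains the last two rows.*

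| $A(d)$ | Best possible $B(q)$ |
|---|---|
| $d\sqrt{\ln(e+d)}$ | no finite function $B$ exists |
| $d\ln^\gamma(e+d)$, $\gamma>1/2$ | $\exp\big(\Theta(q^{-1/(2\gamma-1)})\big)$ |
| $d^{1+\gamma}$, $0<\gamma\le1$ | $\Theta\big(q^{-(1+\gamma)/(2\gamma)}\big)$ |

The implied constants depend on $\gamma$ and $B(1)$. The proofs are in Appendix C.

The blow-up is caused by not knowing $q$. If $q$ and $M_f$ are known, Algorithm 3 achieves $O\big(M_fd\sqrt{\ln(e+d)/(qT)}\big)$ for all $d\ge1$ (Appendix C.3). The lower bound concerns expectation bounds valid for every $T$, as in Chakraborty & Nedić (2026). It does not exclude better bounds in high probability or after a burn-in period.

## 6. Conclusion

Sampled Polyak steps can stabilize distance-adaptive step sizes without taming and without a bounded domain. Almost sure stability is governed by the largest possible sample size, with the sharp threshold $16/27$ for bounded feasible sets. This gives a provable benefit of random sample sizes at a fixed average cost. In expectation, adapting to the distance has an unavoidable cost in the error-bound constant, and one sampled cut per iteration suffices to attain the optimal trade-off.

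## Appendix A. Missing Proofs of Section 3

*Proof of Lemma 3.1.* Consider one step from $z\in Y$ to $z'$. Let $t=g_\omega^+(z)/\|\xi\|$, with $t=0$ if the constraint is satisfied. Then $t$ is the distance from $z$ to the linearized constraint, which contains $Z$. Together with Assumption 2.2, this gives
$$
0\le t\le\delta(z),\qquad \mathbb E[t^2]\ge\delta^2(z)/(cM_g^2).\tag{2}
$$
For $y\in Z$, expanding the square and using $\langle\xi,z-y\rangle\ge g_\omega(z)$ gives
$$
\|z'-y\|^2\le\|z-y\|^2-\beta(2-\beta)t^2 .
$$
This proves (a), and the choice $y=\Pi_Z[z]$ proves (b). The decrement in the first step lies in $[0,\delta^2(v)]$ and has mean at least $q\delta^2(v)$. It is therefore at least $q\delta^2(v)/2$ with probability at least $q/2$, which proves (c). ∎

## Appendix B. Missing Proofs of Section 4

The proof of Theorem 4.1 has three parts. A supermartingale shows that once $p_k$ is large relative to the radius explored, the iterates stay bounded with probability at least $1/2$. A run of successful feasibility updates makes $\sqrt{p_k}$ outgrow that radius. Finally, convexity supplies arbitrarily large radii at which a run of one fixed length is enough.

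### B.1 Preliminaries and constants

Let $\mathcal F_k$ be the history up to the choice of $s_k$. Write
$$
d_k=\|x_k-x^*\|,\quad \delta_k=\delta(x_k),\quad \sigma_k=\frac{\bar r_k\|s_k\|}{\sqrt{p_k}}\in[0,1],\quad \ell_k=\alpha_k\|s_k\|=\sigma_k\bar r_k .
$$
For $k\ge2$,
$$
b_k:=\ln(p_k/p_{k-1})=-\ln(1-\sigma_k^2)\ge\sigma_k^2+\sigma_k^4/2.\tag{3}
$$
Nonexpansiveness of $\Pi_Y$, convexity, and Lemma 3.1(a) give $\|v_{k+1}-x_k\|\le\ell_k$ and
$$
d_{k+1}^2\le\|v_{k+1}-x^*\|^2\le d_k^2-2\alpha_k(f(x_k)-f^*)+\ell_k^2.\tag{4}
$$

**Lemma B.1.** *There are $a\in(0,1/2]$ and $D>0$ such that $d_k\ge D$ and $\delta_k\le ad_k$ imply*
$$
d_{k+1}^2\le d_k^2-2a\ell_kd_k+\ell_k^2 .
$$

*Proof.* Choose $D$ so that all solutions are at distance less than $D/2$ from $x^*$. By compactness of $\{z\in Z\mid\|z-x^*\|=D/2\}$ and convexity, there is $\mu>0$ such that $f(z)-f^*\ge\mu\|z-x^*\|$ whenever $z\in Z$ and $\|z-x^*\|\ge D/2$.

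Take $a=\min\{1/2,\mu/(4M_f)\}$. The point $\Pi_Z[x_k]$ is at distance at least $d_k/2$ from $x^*$, so
$$
f(x_k)-f^*\ge\mu d_k/2-aM_fd_k\ge aM_fd_k .
$$
Now use (4) and $\alpha_kM_f\ge\ell_k$. ∎

Let $\lambda_*=\sqrt{16/27}$. We fix constants in the following order.

1. In case (a), put $\lambda=a/100$. In case (b), choose $\lambda\in((1-q)^{\bar N/2},\lambda_*)$ and enlarge $D$ so that $D\ge\operatorname{diam}Z$.

2. Choose $N\ge1$, $\pi>0$, and $k_0\ge2$ such that $(1-q)^N<\lambda^2$ and $\mathbb P[N_k\ge N]\ge\pi$ for $k\ge k_0$.

3. With $\pi_0=\pi q/2$, choose $\nu\in(0,a/2]$ so small that
$$
(1+\nu)\big[(1-\pi_0)(1+4\nu)^3+\pi_0(1+4\nu-qa^2/8)^3\big]\le1.\tag{5}
$$
Put $C=(4+1/\nu)^3$, $\sigma_*=1/(2C)$, and $K_0=16/\sigma_*^4$.

4. Choose $0<\varepsilon\le\min\{\nu,a/3,1/100\}$ so small that $(1+\varepsilon)^2\lambda<\lambda_*$ and
$$
\theta:=\max\Big\{\frac12,\ \frac{(1+\varepsilon)^3(1+\sigma_*^2/8)}{(1-\varepsilon)(1+\sigma_*^2/2)}\Big\}<1.
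$$

Put $R_0=\max\{r,D,\|v_1-x^*\|\}/\varepsilon$ and $R_k=\max\{R_0,d_1,\dots,d_k\}$. Since $d_1\le\varepsilon R_0$,
$$
\bar r_k\le(1+\varepsilon)R_k,\qquad\|v_{k+1}-x^*\|\le3R_k,\qquad R_{k+1}\le3R_k.\tag{6}
$$
Also, $\bar r_k\ge R_k/2$ whenever $R_k>R_0$. Finally, define
$$
V(R)=1+f^*-\min\{f(x)\mid x\in Y,\ \|x-x^*\|\le R\},\qquad w_k=\frac{\sqrt{p_k}}{V(R_k)}.
$$
The function $V$ is concave and nondecreasing with $V(0)=1$. Hence $V(tR)\le tV(R)$ for $t\ge1$.

### B.2 A supermartingale

Let $\chi(y)=(y^2-\varepsilon)^+/(1-\varepsilon)$, and define
$$
U_k=R_k^{2\varepsilon}\Big(1+\frac\varepsilon3\chi(d_k/R_k)^3\Big),\qquad
e_k=\begin{cases}\min\{C\sigma_k^3,\theta b_k\}&\text{if }w_k\ge K_0,\\ C\sigma_k^3&\text{otherwise.}\end{cases}
$$

**Lemma B.2.** *For $k\ge k_0$, we have $\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k\exp(\varepsilon e_k)$.*

*Proof.* Put $y=d_k/R_k$, $u=\chi(y)$, $u'=\chi(d_{k+1}/R_k)$, and $h=\ell_k/R_k$. Then $u\le y^2\le1$ and $h\le(1+\varepsilon)\sigma_k$. From $d_{k+1}\le d_k+\ell_k$ we get $u'\le u+4h$.

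Let $H(t)=t^3/3$ on $[0,1]$ and $H(t)=1/3+(1+\varepsilon)(t-1)$ for $t>1$. This function is increasing and $(1+\varepsilon)$-Lipschitz, and $H(t)\le(1+\varepsilon)t^3/3$. We have
$$
U_{k+1}\le R_k^{2\varepsilon}(1+\varepsilon H(u')).
$$
Indeed, equality holds if $d_{k+1}\le R_k$. Otherwise $R_{k+1}^2/R_k^2\le u'$, and we use $(u')^\varepsilon\le1+\varepsilon(u'-1)$. It therefore suffices to prove
$$
\mathbb E[H(u')\mid\mathcal F_k]-H(u)\le e_k .
$$

*The bound $C\sigma_k^3$.* If $h\ge\nu u$, then $u'\le(4+1/\nu)h$, so $H(u')\le C\sigma_k^3$.

Suppose $h<\nu u$. Then $u>0$, so $d_k>\sqrt\varepsilon R_k\ge D$. Moreover, $\ell_k<\nu d_k\le ad_k/2$. If $\delta_k\le ad_k$, Lemma B.1 gives $u'\le u$.

Otherwise $\delta(v_{k+1})\ge ad_k/2$. We always have $u'\le(1+4\nu)u$. By Lemma 3.1(c), with conditional probability at least $\pi_0$,
$$
d_{k+1}^2\le(d_k+\ell_k)^2-qa^2d_k^2/8,\qquad\text{and hence}\qquad u'\le(1+4\nu-qa^2/8)u .
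$$
Now (5) gives $\mathbb E[H(u')\mid\mathcal F_k]\le u^3/3=H(u)$.

*The bound $\theta b_k$ when $w_k\ge K_0$.* If $\sigma_k\le\sigma_*$, then $C\sigma_k^3\le b_k/2$. If $\sigma_k>\sigma_*$, then $2/w_k\le\sigma_k^2\sigma_*^2/8$. Using (4), (6), $f^*-f(x_k)\le V(R_k)$, and then (3), we obtain surely
$$
H(u')-H(u)\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\Big(\frac2{w_k}+\sigma_k^2\Big)\le\theta b_k.\qquad∎
$$

Let $\mathcal B$ denote the event $\{\sup_kR_k<\infty\}$.

**Lemma B.3.** *There is a constant $K_1$ such that, for $k\ge k_0$, we have $\mathbb P[\mathcal B\mid\mathcal F_k]\ge1/2$ on $\{w_k\ge K_1\}$.*

*Proof.* We have $R_l^{2\varepsilon}\le U_l\le2R_l^{2\varepsilon}$. By Lemma B.2 and the maximal inequality for nonnegative supermartingales, with conditional probability at least $1/2$,
$$
R_l^2\le4^{1/\varepsilon}R_k^2\exp\Big(\sum_{j=k}^{l-1}e_j\Big)\quad\text{for all }l\ge k.\tag{7}
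$$
Put $C_1=4^{1/\varepsilon}\exp(C)$ and $K_1=K_0\sqrt{C_1}$. Assume (7) and $w_k\ge K_1$.

If $w_j\ge K_0$ for $k\le j<l$, the sum in (7) is at most $C+\theta\ln(p_l/p_k)$. Then
$$
R_l^2\le C_1R_k^2(p_l/p_k)^\theta,\qquad w_l\ge w_k\sqrt{p_l/p_k}\,\frac{R_k}{R_l}\ge K_0 .
$$
By induction, these inequalities hold for all $l\ge k$. Consequently, $\sigma_l\le2M_fR_l/\sqrt{p_l}\le C'p_l^{-(1-\theta)/2}$ for a finite random $C'$. It follows that
$$
\sum_{l>k}\sigma_l^3\le C'\sum_{l>k}\frac{p_l-p_{l-1}}{p_l^{1+(1-\theta)/2}}<\infty .
$$
Thus $\sum_je_j<\infty$, and (7) implies $\mathcal B$. ∎

### B.3 Runs of successful feasibility updates

Call iteration $j$ *good* if $\delta_{j+1}\le\lambda\delta(v_{j+1})$. By Lemma 3.1(b) and Markov's inequality, iteration $j\ge k_0$ is good with conditional probability at least
$$
\pi_1=\pi\big(1-(1-q)^N/\lambda^2\big)>0 .
$$

**Lemma B.4.** *There is $\eta\in(0,1)$ such that, if iterations $k,\dots,l-1$ are good, then*
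$$
R_l/R_k\le5\,(p_l/p_k)^{(1-\eta)/2}.
$$

*Proof in case (a).* Let $k<j<l$, $y=d_j/R_j$, and $h=\ell_j/R_j$. Since iteration $j-1$ is good, (6) gives $\delta_j\le0.03aR_j$.

If $y\le0.03$, then $d_{j+1}^2/R_j^2\le(0.03+1.01\sigma_j)^2\le1+\sigma_j^2/2$. Otherwise Lemma B.1 applies, and convexity in $y\in[0,1]$ gives
$$
d_{j+1}^2/R_j^2\le y^2-2ahy+h^2\le\max\{h^2,\ 1-2ah+h^2\}.
$$
Here $h^2\le1+\sigma_j^2/2$. Since $h\le1.01$ and $\varepsilon\le a/3$,
$$
1-2ah+h^2\le1+(1-1.9a)h^2\le1+(1-a)\sigma_j^2 .
$$
In all cases $R_{j+1}^2/R_j^2\le\exp((1-a)b_j)$. Multiplying these bounds and using $R_{k+1}\le3R_k$ proves the claim with $\eta=a$.

*Proof in case (b).* For $j>k$, put $\rho_j=\max\{R_{k+1},\delta_{k+1},\dots,\delta_j\}$ and $y_j=\delta_j/\rho_j\in[0,1]$. Since $d_j\le\delta_j+D$, we have $R_j\le(1+\varepsilon)\rho_j$. With $\lambda'=(1+\varepsilon)^2\lambda<\lambda_*$, a good iteration satisfies
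$$
z:=\delta_{j+1}/\rho_j\le\lambda'(y_j+\sigma_j)\le2 .
$$
Also, $\rho_{j+1}/\rho_j=\max\{1,z\}$ and $y_{j+1}=\min\{1,z\}$. With $\eta'=\log_2(\lambda_*/\lambda')>0$, we claim that
$$
(1+\eta')\ln\frac{\rho_{j+1}}{\rho_j}+\frac{y_{j+1}^2}3\le\frac{y_j^2}3+\frac{b_j}2.\tag{8}
$$
If $z\le1$, this follows from the Cauchy–Schwarz inequality:
$$
\frac{z^2}3\le\frac{16}{81}(y_j+\sigma_j)^2\le\frac{80}{81}\Big(\frac{y_j^2}3+\frac{\sigma_j^2}2\Big).
$$
If $z>1$, then $(1+\eta')\ln z\le\ln(\lambda_*(y_j+\sigma_j))$. The concave function
$$
(y,\sigma)\mapsto\ln(\lambda_*(y+\sigma))+\tfrac12\ln(1-\sigma^2)
$$
has value $0$ and gradient $(2/3,0)$ at $(1,1/2)$. It is therefore at most $\frac23(y-1)\le\frac13(y^2-1)$, which proves (8).

Summing (8) over $k<j<l$ yields
$$
(1+\eta')\ln(\rho_l/\rho_{k+1})\le\tfrac13+\tfrac12\ln(p_l/p_k).
$$
Since $\rho_{k+1}=R_{k+1}\le3R_k$ and $3(1+\varepsilon)e^{1/3}<5$, the claim holds with $1-\eta=1/(1+\eta')$. ∎

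### B.4 Proof of Theorem 4.1

Suppose, for a contradiction, that $\mathbb P[\mathcal B^c]>0$.

*Step 1: $V$ grows at least polynomially.* By Lévy's zero–one law, $\mathbb P[\mathcal B\mid\mathcal F_k]\to0$ a.s. on $\mathcal B^c$. Lemma B.3 then gives $w_k<K_1$ for all large $k$, a.s. on $\mathcal B^c$.

Nonnegative supermartingales are a.s. bounded, and $e_j\le Cb_j$. Hence Lemma B.2 gives $\sup_kR_k^2/p_k^C<\infty$ a.s.

Along one divergent path with both properties, $V(R_k)\ge c'R_k^{1/C}$ for some $c'>0$ and all large $k$. Since $V$ is monotone and $R_{k+1}\le3R_k$, the deterministic function $V$ satisfies $V(R)/R^\kappa\to\infty$, where $\kappa=1/(2C)$. Minimizing $V(R)/R^\kappa$ over half-lines produces arbitrarily large deterministic radii $\rho$ such that
$$
V(t\rho)\ge t^\kappa V(\rho)\quad\text{for all }t\ge1.\tag{9}
$$

*Step 2: subgradients are not small near these radii.* Fix $\rho$ satisfying (9) and $L\ge1$, and put $t=(2L)^{1/\kappa}\ge L$. Let $x'$ minimize $f$ over the points of $Y$ within distance $t\rho$ of $x^*$. If $d_k\le L\rho$, then
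$$
2t\rho\|s_k\|\ge f(x_k)-f(x')\ge V(t\rho)-V(L\rho)\ge LV(\rho).
$$
Thus $\|s_k\|\ge c_LV(\rho)/\rho$, where $c_L=L/(2t)$ does not depend on $\rho$.

*Step 3: a run of fixed length suffices.* Take $\rho>3^{k_0}R_0$ satisfying (9), and let $\tau=\inf\{k\mid R_k\ge\rho\}$. On $\{\tau<\infty\}$ we have $\tau\ge k_0$, $R_\tau\le3\rho$, and $\bar r_k\ge\rho/2$ for $k\ge\tau$. Step 2 with $L=3$ gives $\sqrt{p_\tau}\ge c_3V(\rho)/2$.

Suppose that iterations $\tau,\dots,\tau+J-1$ are good. Put $s=R_{\tau+J}/\rho\ge1$, so that $V(R_{\tau+J})\le sV(\rho)$. Lemma B.4 gives
$$
w_{\tau+J}\ge\frac{c_3}{2s}\Big(\frac s{15}\Big)^{1/(1-\eta)}.
$$
Choose $L$ so that the right side is at least $K_1$ for all $s>L$. If instead $s\le L$, Step 2 applies throughout the run and gives $w_{\tau+J}\ge\sqrt J\,c_L/(2L)$. Choose $J$ so that this is also at least $K_1$. Neither $L$ nor $J$ depends on $\rho$.

Given $\mathcal F_\tau$, the run is good with probability at least $\pi_1^J$. Lemma B.3 therefore yields
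$$
\mathbb P\Big[\rho\le\sup_kR_k<\infty\Big]\ge\tfrac12\pi_1^J\,\mathbb P[\tau<\infty]\ge\tfrac12\pi_1^J\,\mathbb P[\mathcal B^c].
$$
The left side tends to zero as $\rho\to\infty$, a contradiction. Hence $R_k$ and $\bar r_k$ have finite limits $R_\infty$ and $\bar r_\infty$ a.s.

*Step 4: the rate.* Multiply (4) by $\sqrt{p_k}/2$ and sum, as in Khaled et al. (2023):
$$
\sum_{k=1}^T\bar r_k^2(f(x_k)-f^*)\le\sum_{k=1}^T\Big[\frac{\sqrt{p_k}}2(d_k^2-d_{k+1}^2)+\bar r_k^2\,\frac{p_k-p_{k-1}}{2\sqrt{p_k}}\Big]\le\Big(\frac{R_\infty^2}2+\bar r_\infty^2\Big)\sqrt{p_T}.
$$
Since $p_T\le M_f^2\bar r_\infty^2T$ and $\bar r_k\ge r$, convexity gives $f(\bar x_T)-f^*\le O(1/\sqrt T)$.

For the infeasibility, (3) gives $\sum_{k\le T}\ell_k^2=O(\ln T)$. By Lemma 3.1(b), for $k\ge k_0$,
$$
\mathbb E[\delta_{k+1}^2\mid\mathcal F_k]\le(1-\pi q)(\delta_k+\ell_k)^2\le\Big(1-\frac{\pi q}2\Big)\delta_k^2+\frac{3\ell_k^2}{\pi q}.
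$$
We use the following form of the conditional Borel–Cantelli lemma (Freedman, 1973). For uniformly bounded nonnegative adapted variables $W_k$, a.s.
$$
\sum_{k\le T}W_{k+1}\le(1+o(1))\sum_{k\le T}\mathbb E[W_{k+1}\mid\mathcal F_k]+O(1).
$$
Apply it to $W_{k+1}=\delta_{k+1}^2\mathbf 1\{R_k\le i\}\le9i^2$ for each integer $i$. On $\{R_\infty\le i\}$ we obtain
$$
\sum_{k\le T}\delta_{k+1}^2\le\Big(1-\frac{\pi q}4\Big)\sum_{k\le T}\delta_k^2+O(\ln T).
$$
Thus $\sum_{k\le T}\delta_k^2=O(\ln T)$ a.s. Convexity and the Cauchy–Schwarz inequality give $\delta(\bar x_T)=O(\sqrt{\ln T/T})$. The bound $f(\bar x_T)-f^*\ge-M_f\delta(\bar x_T)$ completes the proof. ∎

### B.5 Proof of Theorem 4.2

*Part (a).* Use coordinates $(s,t,u)$, and let $\lambda=(1-q)^N$. Take $Y=\{u=0\}$ and
$$
g=\sqrt q\,t+\sqrt{1-q}\,u,\qquad f=\max\{-s-t,\ |s|-(1+258/\lambda)t\}.
$$
Then $Z=\{t\le0,\ u=0\}$, the unique solution is $0$, $M_g=1$, and $c=1/q$. One feasibility step multiplies a positive $t$ by $1-q$. On the convex set
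$$
\Omega=\{s\ge0,\ t>\lambda s/129\},
$$
only the first piece of $f$ is active.

Start from $v_1=(0,r,0)$. Write $x_k=(a_k,t_k,0)$ and $S_k=r+a_k$. We prove by induction that
$$
x_k\in\Omega,\qquad t_k\le t_1+a_k,\qquad S_{j+1}\ge\tfrac{129}{128}S_j\quad\text{for }j<k .
$$
This holds for $k=1$, since $a_1=0$ and $0<t_1\le r$. If it holds up to $k$, then $S_j/2\le\bar r_j\le2S_j$ for $j\le k$, and so $\sum_{j\le k}\bar r_j^2\le512S_k^2$. All objective gradients so far equal $-(1,1,0)$. Hence
$$
\Delta:=a_{k+1}-a_k=\frac{\bar r_k^2}{\sqrt{2\sum_{j\le k}\bar r_j^2}}\ge\frac{S_k}{128}.
$$
Moreover, $t_k+\Delta\ge t_{k+1}\ge\lambda\Delta\ge\lambda S_{k+1}/129$, which closes the induction. The last weight in $\bar x_T$ is the largest, so $f(\bar x_T)\le-a_T/T\to-\infty$.

*Part (b).* Let $u_0,u_1$ be unit vectors at the acute angle $\varphi$ with $\sin^2\varphi=q$. Let $n_i$ be the unit vector orthogonal to $u_{1-i}$ with $\langle n_i,u_i\rangle=\sqrt q$. Take
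$$
Z=\operatorname{conv}\{0,-u_0,-u_1\},\quad g(x)=\max\{\langle n_0,x\rangle,\langle n_1,x\rangle,\sqrt q\,\delta(x)\},\quad f(x)=-\langle u_0,x\rangle .
$$
Then $\{g\le0\}=Z$, the unique solution is $0$, $M_g=1$, and $c=1/q$. At $tu_i$ with $t>0$, the vector $n_i$ is a subgradient of $g$, and the corresponding Polyak step leads to $t\cos\varphi\,u_{1-i}$.

Start from $v_1=0$. Since the sample sizes are even, $x_k=t_ku_0$, where $t_1=0$ and
$$
t_{k+1}=\lambda_k(t_k+\sigma_k\bar r_k),\qquad\lambda_k\in[\lambda_*,1].\tag{10}
$$
We have $t_2\in[\lambda_*r,r]$ and $\sigma_2=1/\sqrt2$, so $t_3\ge\lambda_*(\lambda_*+1/\sqrt2)r>r$. Hence $\bar r_3=t_3$ and $\sigma_3^2\ge1/3$.

Whenever $\bar r_k=t_k$ and $\sigma_k\ge1/2$, we get $t_{k+1}\ge\frac32\lambda_*t_k=\frac2{\sqrt3}t_k$. Then $\bar r_{k+1}=t_{k+1}$ and
$$
\sigma_{k+1}^{-2}=1+\sigma_k^{-2}(t_k/t_{k+1})^2\le4 .
$$
By induction, $t_T\ge r(2/\sqrt3)^{T-3}$ for $T\ge3$, and $f(\bar x_T)\le-t_T/T\to-\infty$. ∎

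### B.6 Divergence in expectation with Poisson sample sizes

Let $Y=\mathbb R$, $f(x)=-x$, $g_1(x)=|x|$, and $g_i\equiv0$ for $2\le i\le m$. Start from $v_1=0$, and let the $N_k$ be Poisson with mean $\mu>0$. Theorem 4.1(a) applies.

However, with probability $e^{-\mu T/m}$, the first $T$ calls of Algorithm 1 never sample $g_1$. The iterates then follow (10) with $\lambda_k=1$. Therefore, for $T\ge3$,
$$
\mathbb E|f(\bar x_T)-f^*|\ge e^{-\mu T/m}\,r(2/\sqrt3)^{T-3}/T,
$$
which grows exponentially when $\mu/m<\ln(2/\sqrt3)$.

## Appendix C. Missing Proofs of Section 5

### C.1 Proof of Theorem 5.1

Let $T=\lceil K^2A(R)^2/R^2\rceil\le2K^2A(R)^2/R^2$. Consider $Y=\mathbb R$, $f(x)=-x$, and $m$ copies of the constraint $|x|-R\le0$. This problem belongs to $\mathcal P(1,R)$, so (1) gives $\mathbb E|\hat x_T-R|\le R/8$. By Markov's inequality, with probability at least $1/2$ the method both makes at most $4T$ inspections and returns $\hat x_T\ge R/2$.

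Now replace each constraint, independently with probability $2q$, by $|x|-1\le0$. Use the same internal randomness on both problems. The two runs agree until a replaced constraint is inspected. Thus, on the random problem,
$$
\mathbb P[\hat x_T\ge R/2]\ge\tfrac12(1-2q)^{4T}\ge\tfrac12e^{-16qT}.
$$
For large $m$, the probability that fewer than $qm$ constraints are replaced is at most $\frac14e^{-16qT}$. Hence some fixed problem with at least $qm$ replaced constraints has $\mathbb P[\hat x_T\ge R/2]\ge\frac14e^{-16qT}$.

This problem belongs to $\mathcal P(q,1)$ and has $f^*=-1$. The error on that event is at least $R/2-1\ge R/4$. By (1),
$$
A(1)B(q)\ge\frac{R\sqrt T}{16}e^{-16qT}\ge\frac{KA(R)}{16}\exp\Big(-32K^2q\frac{A(R)^2}{R^2}\Big).
$$
Since $K\ge8$, the claim follows. ∎

### C.2 Proof of Theorem 5.2

Let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Write $D_k=D_h(x_{k+1},x_k)$, $\rho_k=\|x_k\|$, $\Delta_k=\|x_{k+1}-x_k\|$, and $\delta_k=\delta(x_k)$.

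Since $x^*\in Y\cap Q_k$, optimality of $x_{k+1}$ and the three-point identity give
$$
\begin{aligned}
\langle s_k,x_{k+1}-x^*\rangle\le{}&\sqrt k\,D_h(x^*,x_k)-\sqrt{k+1}\,D_h(x^*,x_{k+1})-\sqrt k\,D_k\\
&+(\sqrt{k+1}-\sqrt k)\big(h(x^*)-h(x_{k+1})\big).
\end{aligned}
$$
Let $\Phi=f-f^*+2M_f\delta$. This function is convex. Since $f-f^*\ge-M_f\delta$ on $Y$, we have $\Phi\ge\max\{|f-f^*|,M_f\delta\}$ on $Y$.

Sum the preceding inequality, using $D_h(x^*,0)=h(x^*)$ and $\sqrt{k+1}-\sqrt k\ge1/(3\sqrt k)$. This gives
$$
\sum_{k=1}^T\Phi(x_k)\le\sqrt{T+1}\,\Psi(d)+\sum_{k=1}^T\Big[E_k-\frac{\Psi(\rho_{k+1})}{3\sqrt k}\Big],\tag{11}
$$
where $E_k=M_f\Delta_k+2M_f\delta_k-\sqrt k\,D_k$.

The Hessian of $h$ at $x$ has radial eigenvalue $\psi'(\|x\|)$ and tangential eigenvalue $\psi(\|x\|)/\|x\|\ge\psi'(\|x\|)$. The function $\psi'$ is nonincreasing.

Let $t_k=\operatorname{dist}(x_k,Q_k)$. Then $t_k\le\Delta_k$ and $t_k\le\delta_k\le\rho_k+d$. Integrating the Hessian along the segment from $x_k$ to $x_{k+1}$, and along its initial part of length $t_k$, gives respectively
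$$
D_k\ge\tfrac12\psi'(\max\{\rho_k,\rho_{k+1}\})\Delta_k^2,\qquad D_k\ge\tfrac12\psi'(2\rho_k+d)\,t_k^2 .
$$
By (2), $\mathbb E[t_k^2\mid x_k]\ge q\delta_k^2$. Maximizing quadratics in $\Delta_k$ and $\delta_k$, we obtain
$$
M_f\Delta_k-\frac{\sqrt k}2D_k\le\frac{M_f^2}{\sqrt k\,\psi'(\max\{\rho_k,\rho_{k+1}\})},
$$
$$
2M_f\delta_k-\frac{\sqrt k}2\mathbb E[D_k\mid x_k]\le\frac{4M_f^2}{q\sqrt k\,\psi'(2\rho_k+d)}.
$$
Put $m_k=\max\{\rho_k,\rho_{k+1},d\}$ and $v=30M_f^2/q$. By the definition of $\Gamma$,
$$
\mathbb E[E_k]\le\frac1{6\sqrt k}\mathbb E\Big[\frac v{\psi'(3m_k)}\Big]\le\frac{\mathbb E[\Psi(\rho_k)+\Psi(\rho_{k+1})]+\Psi(d)+\Gamma(v)}{6\sqrt k}.
$$
Since $\rho_1=0$, the terms $\Psi(\rho_k)$ and $\Psi(\rho_{k+1})$ are absorbed by the negative terms in (11). Therefore,
$$
\sum_{k=1}^T\mathbb E[\Phi(x_k)]\le\sqrt{T+1}\,\Psi(d)+\frac{\sqrt T}3\big(\Psi(d)+\Gamma(v)\big)\le\sqrt T\big(2\Psi(d)+\Gamma(v)\big).
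$$
Dividing by $T$ and using the convexity of $\Phi$ proves the theorem. ∎

### C.3 Proof of Corollary 5.3

*Lower bounds.* Apply Theorem 5.1 with small $q$.

- In the first row, its right side tends to infinity with $R$ when $q<1/(32K^2)$.
- In the second row, choose $R$ with $\ln(e+R)=u:=(64K^2q)^{-1/(2\gamma-1)}$. The right side is at least $\frac12(e^u-e)e^{-u/2}$.
- In the third row, choose $R=q^{-1/(2\gamma)}$. The right side equals $\frac12e^{-32K^2}q^{-(1+\gamma)/(2\gamma)}$.

*Upper bounds.* Let $v\ge1$, and let $c_1,c_2>0$ denote constants depending only on $\gamma$. The range $t\le1$ contributes $O(v)$ to $\Gamma(v)$.

For the second row, take the concave function $\psi(t)=\ln^\gamma(e^\gamma+t)-\gamma^\gamma$. For $t\ge1$,
$$
\frac v{\psi'(3t)}-\Psi(t)\le c_1vt\ln^{1-\gamma}(e+t)-c_2t\ln^\gamma(e+t).
$$
This is negative once $\ln^{2\gamma-1}(e+t)>c_1v/c_2$. Hence $\Gamma(v)\le\exp(O(v^{1/(2\gamma-1)}))$.

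For the third row, take $\psi(t)=(1+t)^\gamma-1$. For $t\ge1$, the same expression is at most $c_1vt^{1-\gamma}-c_2t^{1+\gamma}$. Hence $\Gamma(v)=O(v^{(1+\gamma)/(2\gamma)})$.

In both cases $\Psi(d)=O(A(d))$ and $A(d)\ge1$, so Theorem 5.2 gives (1) with the stated $B$. ∎

*Known $q$ and $M_f$.* Let $\psi_0(t)=\sqrt{\ln(e+t)}-1$, with associated functions $\Psi_0$ and $\Gamma_0$. As $t\to\infty$, we have $1/\psi_0'(3t)\sim6t\sqrt{\ln t}$ and $\Psi_0(t)\sim t\sqrt{\ln t}$. Thus $\Gamma_0(1/7)<\infty$. Take $\psi=\Lambda\psi_0$ with $\Lambda^2=210M_f^2/q$. Then $\Gamma(30M_f^2/q)=\Lambda\Gamma_0(1/7)$, and Theorem 5.2 gives the bound stated after Corollary 5.3.
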